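# RIGIDITY OF SECOND ORDER DUALITY FOR A NON-DIFFERENTIABLE PROGRAMMING PROBLEM

Claude

*Autonomous unpublished manuscript*

We ask when the general second order dual of Zhang and Mond gives valid bounds for every linear term in the objective, the constraints being fixed. Among sets with non-empty interior and $C^4$ boundary, those described by finitely many $C^2$ constraints with this property are exactly the sublevel sets of convex quadratics and the cylinders over plane ovals of positive curvature and non-negative affine curvature. A local theorem is also proved for $C^3$ data, at a Kuhn-Tucker point with independent active gradients and a non-degenerate family of constraint Hessians. There, weak duality for small linear terms already forces the objective and the active constraints to agree to first order with quadratics along the active manifold (within $\ker B$, if the term $(x^TBx)^{1/2}$ vanishes at the point).

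## 1. INTRODUCTION

Zhang and Mond [14] studied duals of the following problem, which goes back to Mond [8]:

$$\text{(P)}\qquad \text{Minimise } f(x)+(x^TBx)^{1/2}\quad\text{subject to } g(x)\ge 0 .$$

Here $f:\mathbb R^n\to\mathbb R$, $g:\mathbb R^n\to\mathbb R^m$, and $B$ is symmetric and positive semi-definite. Throughout, $n\ge2$, the functions $f$ and $g$ are at least $C^2$, $K$ is the feasible set, and $k_i=-g_i$. A *quadratic* is a polynomial of degree at most two. For a $C^2$ function $k$ put

$$V_k(u,p)=k(u)-\tfrac12p^T\nabla^2k(u)p,\qquad G_k(u,p)=\nabla k(u)+\nabla^2k(u)p,$$

and write $V_i,G_i$ when $k=k_i$. For a partition $I_0,I_1,\dots,I_r$ of $M=\{1,\dots,m\}$, the general second order dual of [14] is

$$\text{(2GD)}\qquad \text{Maximise } V_f+\sum_{i\in I_0}y_iV_i+u^TBw$$

subject to

$$G_f+\sum_{i\in M}y_iG_i+Bw=0,\tag{1}$$

$$\sum_{i\in I_\alpha}y_iV_i\ge0\quad(\alpha=1,\dots,r),\qquad w^TBw\le1,\qquad y\ge0.\tag{2}$$

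The choice $I_0=M$ gives the dual (2MD) of Mangasarian type [6], and $I_1=M$ gives the dual (2M-WD) of Mond-Weir type [9].

Under a constraint qualification, an optimal solution $x_0$ of (P) has multipliers $y^0\ge0$ and $w^0$ with

$$y^{0T}g(x_0)=0,\quad \nabla f(x_0)+Bw^0=\nabla y^{0T}g(x_0),\quad w^{0T}Bw^0\le1,\quad x_0^TBw^0=(x_0^TBx_0)^{1/2}\tag{3}$$

(see [8]). Then $(x_0,y^0,w^0,0)$ is dual feasible and the two objective values agree. What has to be decided is therefore *weak duality*: that no feasible value of (2GD) exceeds a feasible value of (P).

Sufficient conditions for weak second order duality were weakened from second order convexity [7] to generalised second order convexity [9], and then to invexity [1, 14]. The converse theorem of [14] was amended by Yang and Zhang [11]. Zălinescu [12, 13] showed that many of these hypotheses have simple intrinsic characterisations. These results concern the hypotheses, and leave open which feasible sets second order duality can handle when no hypothesis is prescribed.

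To make that question precise we fix the constraints and vary the objective, as Gould and Tolle [4] did for constraint qualifications. Let (P$_c$) and (2GD$_c$) be the problems obtained on replacing $f(x)$ by $f(x)+c^Tx$. With $p=0$, weak duality holds for every $c$ whenever $f$ is convex and $g$ is concave. With $p$ free, we find the following.

* Weak duality for all small $c$ makes a $C^3$ problem quadratic to first order along its active manifold, under the regularity and non-degeneracy assumptions of Theorem 2.
* If $K$ has interior points, weak duality for all $c$ makes a dense open part of $\partial K$ consist of pieces of convex quadrics and of cylinders over plane curves of non-negative affine curvature (Theorem 3).
* The exceptional cylinders do occur. Every $C^4$ plane oval of positive curvature and non-negative affine curvature has an explicit defining constraint for which weak duality holds for all convex quadratic $f$ and all $B$ (Theorem 1).

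Together these give a complete classification of the sets with interior points and $C^4$ boundary (Theorem 4). The compact ones are just the ellipsoids when $n\ge3$, but form an infinite-dimensional family when $n=2$. The necessary conditions hold for every partition and every $B$. In particular they apply whenever the invexity hypotheses of [14, Theorem 4] hold for each $c$ in question, however the kernel $\eta$ depends on $c$. We make no claim about a single isolated objective.

Two identities will be used repeatedly. If $T_uk$ is the second order Taylor polynomial of $k$ at $u$, then

$$V_k+(x-u)^TG_k=T_uk(x)-\tfrac12(x-u-p)^T\nabla^2k(u)(x-u-p).\tag{4}$$

If $(u,y,w,p)$ is feasible for (2GD$_c$), then eliminating $c$ by the equality constraint shows that the primal objective at $x$ minus the dual objective is

$$\big[(x^TBx)^{1/2}-x^TBw\big]+\big[f(x)-V_f-(x-u)^TG_f\big]-\sum_{i\in I_0}y_iV_i-\sum_{i\in M}y_i(x-u)^TG_i.\tag{5}$$

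The first bracket is non-negative by the generalised Schwarz inequality. For each $x$ it vanishes for some $w$ with $w^TBw\le1$.

## 2. WEAK DUALITY

DEFINITION 1: The dual (2GD) is *universal* if weak duality holds between (P$_c$) and (2GD$_c$) for every $c\in\mathbb R^n$.

**LEMMA 1.** *Let (2GD) be universal. Then, for all $x\in K$ and all $u,p$,*

$$V_f+(x-u)^TG_f\le f(x),\qquad V_i+(x-u)^TG_i\le0\quad(i\in I_0),\tag{6}$$

*and each $k=k_i$, $i\in M$, satisfies*

$$V_k(u,p)\ge0\ \Longrightarrow\ (x-u)^TG_k(u,p)\le0.\tag{7}$$

PROOF: Choose $w$ to annul the first bracket of (5). Whenever (2) holds, the equality constraint can be met by a choice of $c$, so (5) is non-negative. Taking $y=0$ gives the inequality for $f$. Now let $y_i\to\infty$, with the other multipliers zero. This is always permitted if $i\in I_0$, and gives the second part of (6), which implies (7). If $i\notin I_0$ it is permitted when $V_i\ge0$, and gives (7). ∎

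We next eliminate $p$, in the spirit of [12, 13].

**LEMMA 2.** *Let $k$ be $C^2$, with $k\le0$ on a set $C$ having interior points. Then (7) holds for all $x\in C$ and all $u,p$ if and only if $k$ is convex and*

$$2k(u)\,(x-u)^T\nabla^2k(u)(x-u)\le\big[(x-u)^T\nabla k(u)\big]^2\qquad(x\in C,\ u\in\mathbb R^n).\tag{8}$$

PROOF: Put $H=\nabla^2k(u)$. Suppose that (7) holds and $p^THp<0$. Then $V_k(u,tp)\ge0$ for large $t$ of either sign, so $(x-u)^THp=0$ for all $x\in C$. This gives $Hp=0$, a contradiction. Hence $k$ is convex.

Now let $k$ be convex. If $k(u)<0$, then (7) is vacuous and (8) is trivial. If $k(u)\ge0$, then $(x-u)^T\nabla k(u)\le k(x)-k(u)\le0$. Moreover, the maximum of $(x-u)^THp$ subject to $p^THp\le2k(u)$ is $[2k(u)(x-u)^TH(x-u)]^{1/2}$. So (7) and (8) are equivalent. ∎

DEFINITION 2: A plane curve is *elliptically curved* if it is $C^3$, its curvature does not vanish, and $(v'')^{-2/3}$ is concave whenever an arc of it is written, in affine coordinates, as the graph of a function $v$ with $v''>0$. An *elliptic oval* is a compact convex plane set bounded by such a curve.

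We recall some classical facts [2]. Write $[a,b]=\det(a,b)$. A $C^4$ curve of non-vanishing curvature has a $C^3$ parametrisation $\gamma$ with $[\gamma',\gamma'']=1$. Then $\gamma'''=-\mu\gamma'$, where $\mu$ is the *affine curvature*. For a graph,

$$\mu=-\tfrac12\big((v'')^{-2/3}\big)''.$$

Thus a $C^4$ curve of non-vanishing curvature is elliptically curved exactly when $\mu\ge0$. Ovals with $\mu>0$ were studied by Böhmer [3]. They include all sufficiently small $C^4$ perturbations of an ellipse. The next construction uses the affine distance and the osculating parabola of [2].

**LEMMA 3.** *Let $E$ be an elliptic oval with $C^4$ boundary. There is a convex $C^2$ function $k_E$ on $\mathbb R^2$ with $E=\{k_E\le0\}$ which satisfies (7) for all $x\in E$ and all $u,p$. It is $C^\infty$ if $\partial E$ is.*

PROOF: Parametrise $\partial E$ by $\gamma$ as above, and put

$$\psi_u(s)=[u-\gamma(s),\gamma'(s)],\qquad \delta(u)=\max_s\psi_u(s).$$

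Then $\delta$ is convex and $E=\{\delta\le0\}$. Also

$$\psi_u'=[u-\gamma,\gamma''],\qquad \psi_u''=-1-\mu\psi_u.$$

Let $u\notin\operatorname{int}E$. The set $\{\psi_u\ge0\}$ is the arc of $\partial E$ visible from $u$ (a single point if $u\in\partial E$), and $\psi_u''\le-1$ on it. So $\psi_u$ has a unique maximiser $s(u)$, which is non-degenerate. By compactness and the implicit function theorem this persists near $u$, with $s(u)$ of class $C^1$. Hence $\delta$ is $C^2$ near $u$. With $\gamma$ and $\mu$ evaluated at $s(u)$, and $a=\delta(u)$, we have

$$u=\gamma-a\gamma'',\qquad d^T\nabla\delta(u)=[d,\gamma'],\qquad d^T\nabla^2\delta(u)d=\frac{[d,\gamma'']^2}{1+\mu a}.\tag{9}$$

By compactness of $E$, the function $\delta$ is $C^2$ on $\{\delta>-3\varepsilon\}$ for some $\varepsilon>0$. Take a smooth convex non-decreasing $\chi$, constant on $(-\infty,-2\varepsilon]$ and equal to the identity on $[-\varepsilon,\infty)$. Then $k_E=\chi\circ\delta$ is convex, has the stated regularity, and defines $E$.

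By Lemma 2 it remains to check (8) when $a>0$. Write points of the plane as $x=\gamma+\xi\gamma'+\zeta\gamma''$, the frame being taken at $s(u)$. The lower boundary of $E$ is a graph $\zeta=v(\xi)$. Since $\gamma'''$ is parallel to $\gamma'$,

$$v(0)=v'(0)=v'''(0)=0,\qquad v''(0)=1.$$

The concave function $(v'')^{-2/3}$ therefore has its maximum at $0$. So $v''\ge1$, and $\xi^2\le2\zeta$ throughout $E$. For $x\in E$ it follows that

$$\frac{2a\xi^2}{1+\mu a}\le4a\zeta\le(\zeta+a)^2 .$$

Since $x-u=\xi\gamma'+(\zeta+a)\gamma''$, this is (8), by (9). ∎

**THEOREM 1.** (Weak Duality) *Let $f$ be a convex quadratic. Suppose that, for each $i$, either*

(a) *$g_i$ is a concave quadratic; or*

(b) *$g_i=-k_{E_i}\circ\pi_i$, where $E_i$ is an elliptic oval with $C^4$ boundary, $\pi_i:\mathbb R^n\to\mathbb R^2$ is affine, and $\{i\}$ is one of the sets $I_1,\dots,I_r$.*

*Then (2GD) is universal for every $B$.*

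PROOF: Let $x\in K$ and let $(u,y,w,p)$ be feasible for (2GD$_c$). By (4), every convex quadratic $k$ satisfies $V_k+(x-u)^TG_k\le k(x)$. So the second bracket of (5) is non-negative, and so is the contribution of each $i\in I_0$. If $I_\alpha$, $\alpha\ge1$, consists of constraints of type (a), then (2) gives

$$\sum_{i\in I_\alpha}y_i(x-u)^TG_i\le\sum_{i\in I_\alpha}y_i\big(k_i(x)-V_i\big)\le0 .$$

If $i$ is of type (b) and $y_i>0$, then $V_i\ge0$ by (2). Property (7) is preserved by composition with an affine map, so $(x-u)^TG_i\le0$ by Lemma 3. Hence (5) is non-negative. ∎

Under the hypotheses of Theorem 1, strong duality follows at any feasible $x_0$ satisfying (3): the point $(x_0,y^0,w^0,0)$ is optimal for (2GD).

## 3. LOCAL RIGIDITY

In this section no convexity is assumed, and only small values of $c$ and $p$ are used.

DEFINITION 3: A family $S_1,\dots,S_\nu$ of symmetric $j\times j$ matrices is *non-degenerate* if $\nu\le j$ and the $\nu\times\nu$ minors of the matrix $(S_1e,\dots,S_\nu e)$, as polynomials in $e\in\mathbb R^j$, have no common factor of positive degree.

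For $\nu=1$ this says that $\operatorname{rank}S_1\ge2$. The property is unchanged by a change of basis, and by an invertible linear recombination of the $S_a$. The existence of a common factor is a closed algebraic condition on the coefficients of a family of forms. So non-degeneracy is an open condition, and is generic as soon as one example exists.

For $j\ge\nu+1$ an example is $S_a=\operatorname{diag}(1^a,2^a,\dots,j^a)$. Its minors are non-zero multiples of all the square-free monomials of degree $\nu$.

The case $\nu=1$, $F=0$ of the next lemma is a form of the Maschke-Pick-Berwald theorem [10, Theorem II.4.5]. Related differential criteria for intersections of quadrics were given by Landsberg [5]. Subscripts $e$ denote directional derivatives.

**LEMMA 4.** *Let $\Omega\subset\mathbb R^j$ be an open ball. Let $v\in C^3(\Omega,\mathbb R^\nu)$ be such that $\nabla^2v^1,\dots,\nabla^2v^\nu$ is non-degenerate at each point. Suppose that $F\in C^3(\Omega)$ and $\phi\in C^2(\Omega,\mathbb R^\nu)$ satisfy*

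$$F_{eee}=\phi^Tv_{eee}+3\phi_e^Tv_{ee}\qquad(e\in\mathbb R^j).\tag{10}$$

*Then there are a constant symmetric matrix $\Lambda$, an affine map $\ell$ and a quadratic $q$ such that*

$$Q(\xi,\zeta)=q(\xi)+\ell(\xi)^T\zeta+\tfrac12\zeta^T\Lambda\zeta$$

*satisfies $Q=F$ and $\nabla_\zeta Q=\phi$ on the graph $\zeta=v(\xi)$.*

PROOF: We begin with an algebraic remark. Let $S_1,\dots,S_\nu$ be non-degenerate, and let $P_a(e)$ be polynomial vectors with $\sum_aP_a(e)\wedge S_ae=0$. The vectors $S_ae$ are independent over the field of rational functions of $e$. Completing them to a basis and expanding (Cartan's lemma) gives

$$P_a(e)=\sum_b\lambda_{ab}(e)S_be,\qquad\lambda_{ab}=\lambda_{ba},$$

with unique rational $\lambda_{ab}$. By Cramer's rule the reduced denominator of $\lambda_{ab}$ divides every minor, so $\lambda_{ab}$ is a polynomial. If the $P_a$ are linear, the $\lambda_{ab}$ are homogeneous of degree zero, and hence constant. If the $P_a$ are constant, putting $e=0$ shows that they vanish.

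Now let $S_a=\nabla^2v^a(\xi)$. Polarising (10) gives, for each fixed $e$,

$$\nabla\big(F_{ee}-\phi^Tv_{ee}\big)=2\sum_a\phi^a_e\,\nabla v^a_e .$$

The right side is $C^1$ and its curl must vanish, so

$$\sum_a(\nabla^2\phi^a)e\wedge S_ae=0.$$

By the remark, $\nabla^2\phi^a=\sum_b\lambda_{ab}(\xi)S_b$ for a symmetric matrix $\Lambda(\xi)=(\lambda_{ab}(\xi))$. This matrix is continuous in $\xi$, because the $S_b$ are linearly independent.

Taking the curl of $\nabla\phi_e^a=\sum_b\lambda_{ab}\nabla v_e^b$ in the sense of distributions gives

$$\sum_b\nabla\lambda_{ab}\wedge S_be=0\qquad(e\in\mathbb R^j).$$

The products are defined, since $\nabla\lambda_{ab}$ has order at most one and $S_b$ is $C^1$. For fixed $a$, this is a linear system for the $\nabla\lambda_{ab}$ with a $C^1$ coefficient matrix. By the constant case of the remark that matrix is injective at every point, so it has a $C^1$ left inverse. Hence $\Lambda$ is constant, and $\ell=\phi-\Lambda v$ is affine.

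Finally, put $q=F-\ell^Tv-\frac12v^T\Lambda v$. Then

$$q_{eee}=F_{eee}-\phi^Tv_{eee}-3\phi_e^Tv_{ee}=0,$$

so $q$ is a quadratic. ∎

Let $x_0\in K$, and let $A=\{i:g_i(x_0)=0\}$ have $\nu\ge1$ elements. Put $Y=\mathbb R^n$ if $Bx_0\ne0$, and $Y=\ker B$ if $Bx_0=0$. The *active manifold* is the part near $x_0$ of

$$\Sigma=\{x\in Y: g_i(x)=0,\ i\in A\}.$$

**THEOREM 2.** (Local Rigidity) *Let $f$ and $g$ be $C^3$, and let $x_0\in K$ satisfy (3). Suppose that*

(a) *the gradients at $x_0$ of the functions $g_i|_Y$, $i\in A$, are linearly independent;*

(b) *the forms $\nabla^2g_i(x_0)$, $i\in A$, restricted to the tangent space of $\Sigma$, are a non-degenerate family;*

(c) *the weak duality inequality between (P$_c$) and (2GD$_c$) holds at all feasible points with $(c,x,u,y,p)$ in some neighbourhood of $(0,x_0,x_0,y^0,0)$.*

*Then each of the functions $f|_Y$ and $g_i|_Y$, $i\in A$, has the same values and gradients as a quadratic on $Y$ at all points of $\Sigma$ near $x_0$. In particular, near $x_0$, $\Sigma$ is a transversal intersection of $\nu$ quadrics in $Y$.*

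PROOF: Take $x\in\Sigma$ near $x_0$; it is feasible. Take $d$ tangent to $\Sigma$ at $x$, and $y\ge0$ near $y^0$ and supported on $A$. Put $L=f+\sum_{i\in A}y_ik_i$.

If $Bx_0=0$, let $w=w^0$. Otherwise let $w=x/(x^TBx)^{1/2}$; in this case (3) and the equality case of the Schwarz inequality give $Bw^0=Bx_0/(x_0^TBx_0)^{1/2}$. In both cases $Bw$ is near $Bw^0$, and the first bracket of (5) vanishes.

For $i\in A$ we have $V_i(x+td,-td)=O(t^3)$. By (a) and the implicit function theorem there is $b(t)\in Y$, with $b(t)=O(t^3)$, such that

$$u=x+td+b(t),\qquad p=-td$$

satisfy $V_i(u,p)=0$ for all $i\in A$. So (2) holds, whatever the partition. The equality constraint of (2GD$_c$) holds for $c=-Bw-G_L(u,p)$, and this $c$ is small by (3).

Since $L(x)=f(x)$ and $V_L=V_f$, identity (4) shows that (5) equals

$$L(x)-T_uL(x)+\tfrac12b(t)^T\nabla^2L(u)b(t)=-\tfrac16t^3D^3L(x)[d,d,d]+o(t^3).$$

By (c) this is non-negative for small $t$ of either sign. Hence $D^3L(x)[d,d,d]=0$. The permitted $y$ fill a set with interior points in $\mathbb R^A$, so

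$$D^3h(x)[d,d,d]=0\qquad\text{for } h=f\text{ and for } h=g_i,\ i\in A.\tag{11}$$

Choose affine coordinates $(\xi,\zeta)$ in $Y$ in which $\Sigma$ is a graph $\zeta=v(\xi)$ over its tangent space at $x_0$. Differentiating $g_i(\xi,v(\xi))=0$ twice shows that the forms in (b) are an invertible recombination of the $\nabla^2v^a$ at $x_0$. So the latter family is non-degenerate on a small ball.

For $h$ as in (11), put $F(\xi)=h(\xi,v(\xi))$ and $\phi(\xi)=\nabla_\zeta h(\xi,v(\xi))$. With $d=(e,v_e)$, the chain rule gives

$$F_{eee}=D^3h[d,d,d]+3\phi_e^Tv_{ee}+\phi^Tv_{eee}.$$

Thus (10) holds. Lemma 4 gives a quadratic $Q$ such that $h-Q$ and $\nabla_\zeta(h-Q)$ vanish on $\Sigma$ near $x_0$. The whole gradient of $h-Q$ in $Y$ then vanishes there. ∎

Hypothesis (b) holds for generic Hessians when $\dim Y\ge2\nu+1$. It cannot be omitted, for any $\nu$. Indeed, for small $\varepsilon>0$ the set

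$$E=\{x_1^2+x_2^2+\varepsilon x_1^4\le1\}\tag{12}$$

is an elliptic oval. Its boundary is an irreducible quartic, and so contains no conic arc. Take $n=2\nu$, $B=0$, $f$ linear, $g_i=-k_E(x_{2i-1},x_{2i})$ and $I_i=\{i\}$. The dual is universal by Theorem 1. Yet the conclusion of Theorem 2 fails at every point of $(\partial E)^\nu$.

## 4. THE FEASIBLE SETS

We return to $C^2$ data and drop all non-degeneracy assumptions. Up to the end of the proof of Theorem 3, we suppose that $K$ has interior points and that (2GD) is universal. By Lemmas 1 and 2, each $k_i$ is convex and satisfies (8) with $C=K$. In particular $K$ is convex. We discard any $k_i$ which vanishes identically.

Let $k=k_i$, $x\in K$, $k(x)=0$ and $d^T\nabla k(x)=0$. We claim that

$$k(x+d)\le\tfrac12d^T\nabla^2k(x)d.\tag{13}$$

The function $h(t)=k(x+td)$ is convex and non-negative. We may suppose that it has a largest zero $t_0\ge0$. By (8), $2hh''\le(h')^2$ for $t>t_0$, so $h^{1/2}$ is concave on $[t_0,\infty)$. Hence

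$$0<h(t)\le\tfrac12h''(t_0)(t-t_0)^2\qquad(t>t_0).$$

Thus $h''(t_0)>0$. Since $h=0$ on $[0,t_0]$, this forces $t_0=0$, and (13) follows.

Put $F_i=K\cap\{k_i=0\}$. The gradient of $k_i$ does not vanish on $F_i$. Otherwise $k_i\ge0$ everywhere and $k_i=0$ on $K$, and (13) at an interior point of $K$ would give $k_i\equiv0$. So $k_i<0$ on $\operatorname{int}K$, and $\partial K$ is the union of the finitely many closed sets $F_i$.

DEFINITION 4: A *facet* is a connected component of the interior of some $F_i$ relative to $\partial K$.

The union of the facets is dense in $\partial K$. Near a point of a facet belonging to $k=k_i$, the hypersurfaces $\partial K$ and $\{k=0\}$ coincide. Take any affine coordinates $(\xi,\zeta)\in\mathbb R^{n-1}\times\mathbb R$ with $\partial k/\partial\zeta<0$ at that point. Locally the facet is the graph of a convex $C^2$ function $v$ on a ball $\Omega$. On this graph

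$$\nabla k=\sigma\,(\nabla v,-1),$$

where $\sigma$ is a positive $C^1$ function on $\Omega$.

**LEMMA 5.** *For each $e\in\mathbb R^{n-1}$, the functions $v$ and $\sigma$ have the following properties:*

(i) *$\sigma^3v_{ee}$ is constant on every segment in $\Omega$ parallel to $e$;*

(ii) *if this constant is positive, then $v_{ee}^{-2/3}$ is concave on the segment;*

(iii) *$\sigma_e=0$ at every point where $v_{ee}=0$.*

PROOF: Let $x=(\xi,v(\xi))$ and $d=(e,v_e(\xi))$. Then $d^T\nabla^2k(x)d=\sigma v_{ee}$. If this is zero, convexity gives $\nabla^2k(x)d=0$. The last component of that vector is $-\sigma_e$, which proves (iii).

Let $x'=(\xi+se,v(\xi+se))$ and $x''=x+(1+\theta)sd$, where $\theta\in\mathbb R$. By convexity and (13),

$$(x''-x')^T\nabla k(x')\le k(x'')\le\tfrac12(1+\theta)^2s^2\sigma(\xi)v_{ee}(\xi).$$

The left side equals

$$s^2\sigma(\xi+se)\int_0^1(1+\theta-\tau)\,v_{ee}(\xi+\tau se)\,d\tau.$$

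Regard $\sigma$ and $z=v_{ee}$ as functions of $t$ along a line $\xi=\xi_0+te$. We have shown that

$$2\int_0^1(1+\theta-\tau)\,z(t+\tau s)\,d\tau\le(1+\theta)^2\,\frac{z(t)\sigma(t)}{\sigma(t+s)}.\tag{14}$$

First take $\theta=0$. The right side is $z-sz\sigma'/\sigma+o(s)$, locally uniformly in $t$. As a distribution in $t$, the left side is $z+\frac13sz'+o(s)$. Testing against non-negative functions, with both signs of $s$, gives $z'=-3z\sigma'/\sigma$. So $z$ is $C^1$ and (i) holds.

Suppose now that $z>0$. By (i),

$$\frac{z(t)\sigma(t)}{\sigma(t+s)}=z(t)^{2/3}z(t+s)^{1/3}=\tfrac23z(t)+\tfrac13z(t+s)-\frac{s^2(z')^2}{9z}+o(s^2).$$

Take $\theta=sz'(t)/(6z(t))$. The terms containing $\theta$ on the left of (14) exceed those on the right by

$$\tfrac13\theta sz'-\theta^2z+o(s^2)=\frac{s^2(z')^2}{36z}+o(s^2).$$

All these error terms are locally uniform in $t$. Hence

$$2\int_0^1(1-\tau)z(t+\tau s)\,d\tau-\tfrac23z(t)-\tfrac13z(t+s)\le-\frac{5s^2(z')^2}{36z}+o(s^2).$$

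As a distribution, the left side is $-\frac1{12}s^2z''+o(s^2)$. Therefore $z''\ge\frac53(z')^2/z$, or equivalently $(z^{-5/3}z')'\ge0$. This is (ii). ∎

**LEMMA 6.** *Let $v\in C^2(\Omega)$ be convex and $\sigma\in C^1(\Omega)$ positive, and let them satisfy (i)-(iii). Then $v$ is $C^3$, and $\nabla^2v$ has a constant kernel $N$. If $\rho$ is its rank and $\Delta$ is its determinant on $N^\perp$, then $\sigma^{\rho+2}\Delta$ is constant. If $\rho\ge2$, then the graph of $v$ lies in $\{Q=0\}$ for a convex quadratic $Q$ which takes negative values.*

PROOF: Put $\Theta=\sigma^3\nabla^2v$. By (i), for $\xi,\xi'\in\Omega$,

$$(\xi-\xi')^T\Theta(\xi)(\xi-\xi')=(\xi-\xi')^T\Theta(\xi')(\xi-\xi').$$

Given $\xi_0$, fix finitely many $\xi'$ for which the matrices $(\xi_0-\xi')(\xi_0-\xi')^T$ are a basis of the symmetric matrices. The resulting linear equations express $\Theta$ near $\xi_0$ as a smooth rational function of $\xi$. So $\Theta$ is smooth and $v$ is $C^3$. Now (i) reads $\sigma v_{eee}+3\sigma_ev_{ee}=0$. In polarised form,

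$$\sigma v_{abl}+\sigma_av_{bl}+\sigma_bv_{al}+\sigma_lv_{ab}=0.\tag{15}$$

Let $W$ be a component of the open set where $\nabla^2v$ has its maximal rank $\rho$. Let $e(\xi)$ be a local $C^1$ field of null vectors on $W$. By (15) and (iii), $(\partial_l\nabla^2v)e=0$. Differentiating $(\nabla^2v)e=0$ then shows that $\partial_le$ is again a null vector. Hence the kernel is a fixed space $N$ on $W$.

Contract (15) with the inverse of $\nabla^2v|_{N^\perp}$. For directions $l$ in $N^\perp$ this gives

$$\partial_l\log\Delta=-(\rho+2)\,\partial_l\log\sigma,$$

and both sides vanish for directions in $N$. So $\sigma^{\rho+2}\Delta$ is a positive constant on $W$. The rank therefore cannot drop at a boundary point of $W$ in $\Omega$, and $W=\Omega$.

Let $\rho\ge2$. The determinant of $\Theta|_{N^\perp}$ is a positive constant times $\sigma^{2\rho-2}$, so $\sigma$ is smooth. Apply Lemma 4 with $\nu=1$, $F=0$ and $\phi=-\sigma$. It gives

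$$Q=q(\xi)+\ell(\xi)\zeta+\tfrac12\lambda\zeta^2,$$

vanishing on the graph, with $\ell+\lambda v=-\sigma$. Since $\partial Q/\partial\zeta\neq0$ on the graph, $Q$ takes negative values.

By (i)-(iii), $\sigma^2$ is concave, and hence so is $\sigma$. As $v$ is convex and not affine, $\lambda\ge0$. If $\lambda>0$, then

$$2\lambda Q=(\lambda\zeta+\ell(\xi))^2-\sigma(\xi)^2$$

on $\Omega\times\mathbb R$, so $Q$ is convex. If $\lambda=0$, then $\ell^2=\sigma^2$ is concave. So $\sigma$ is constant, and $Q=\sigma(v-\zeta)$ is again convex. ∎

**THEOREM 3.** (Structure) *Let $f$ and $g$ be $C^2$, let $K$ have interior points, and let (2GD) be universal. Then $g$ is concave, and the following hold.*

(a) *On $K$, $f$ coincides with a convex quadratic. The constraints indexed by $I_0$ can be deleted or replaced, one for one, by concave quadratic constraints without changing $K$.*

(b) *The union of the facets is dense in $\partial K$. Each facet is an open subset either of $\{Q=0\}$, for a convex quadratic $Q$ taking negative values, or of a set affinely equivalent to $\Gamma\times\mathbb R^{n-2}$, with $\Gamma$ elliptically curved.*

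PROOF: (a) We first note that if $k$ is $C^2$ and $T_uk(x)\le k(x)$ for all $u$, then $k\le T_xk$ everywhere. Indeed, $h(t)=(k-T_xk)(x+td)$ satisfies

$$h-th'+\tfrac12t^2h''\le0.$$

So $h(t)/t$ is concave for $t>0$. It is also $o(t)$ as $t\to0$, and hence is non-positive.

Now put $p=x-u$ in (6) and use (4). On $K$ we get $T_uf\le f$, and $T_uk_i\le0$ for $i\in I_0$, for all $u$. Fixing $x\in K$, we conclude that $f=T_xf$ on $K$. This quadratic is convex, by (6) with $u=x$.

If $i\in I_0$ and $x\in F_i$, then the convex quadratic $Q_i=T_xk_i$ satisfies

$$K\subset\{Q_i\le0\}\subset\{k_i\le0\}.$$

So $Q_i$ may replace $k_i$. The constraints with $F_i$ empty are nowhere active on $K$, and by convexity they can be deleted.

(b) By Lemmas 5 and 6, the null space $D=\{(e,v_e):e\in N\}$ of the second fundamental form is locally constant on a facet. Hence $D$ and $\rho$ are constant on it. If $\rho=0$, the facet lies in a hyperplane. If $\rho\ge2$, it is locally a quadric. It is then a connected real analytic hypersurface, so one quadratic $Q$ vanishes on all of it.

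If $\rho=1$, project onto a plane along $D$. The tangent hyperplanes of the facet support $K$ and contain $D$. So the image of the facet is an open connected part $\Gamma$ of the boundary of the image of $K$, and the facet is open in $\Gamma\times D$. Lemmas 5 and 6 hold in every system of affine coordinates of the kind considered, and show that $\Gamma$ is elliptically curved. ∎

**THEOREM 4.** (Classification) *Let $K\ne\mathbb R^n$ be a closed set with interior points whose boundary is a $C^4$ hypersurface. The following are equivalent.*

(a) *$K$ is the feasible set of a problem (P) with $C^2$ data for which (2GD) is universal, for some $m$, $f$, $g$, $B$ and some partition.*

(b) *Either $K=\{Q\le0\}$ for a convex quadratic $Q$, or $K$ is affinely equivalent to $E\times\mathbb R^{n-2}$ for an elliptic oval $E$.*

(c) *$K$ is defined by a single $C^2$ constraint for which (2M-WD) is universal, for every convex quadratic $f$ and every $B$.*

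*If (a) holds with $m=1$, then (b) follows without the smoothness assumption on $\partial K$.*

PROOF: Theorem 1 shows that (b) implies (c), and (c) clearly implies (a). Assume (a). We first show that each component of $\partial K$ has one of the forms in Theorem 3(b). For $m=1$ this is immediate, since the components are the facets.

For general $m$, write $K$ locally as the epigraph of a convex $C^4$ function $v$. By Lemma 5,

$$3v_{ee}v_{eeee}\ge5v_{eee}^2$$

on the facets, and hence everywhere by continuity. So, along a line parallel to $e$, the function $v_{ee}^{-2/3}$ is concave on each interval where $v_{ee}>0$. A concave function cannot tend to $+\infty$ at a finite end point. Therefore $v_{ee}$ is either positive throughout the segment or zero throughout it.

Continuing along the line, we see that a null direction of the second fundamental form at any point generates a whole line in $\partial K$. After factoring out the lineality space, $K$ is thus affinely equivalent to $K'\times\mathbb R^{n-\rho-1}$, where $\partial K'$ has dimension $\rho$ and positive definite second fundamental form. If $\rho=0$, the components of $\partial K$ are hyperplanes. If $\rho=1$, then $\partial K'$ is elliptically curved.

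If $\rho\ge2$, use coordinates adapted to the product and put $\tilde\sigma=\Delta^{-1/(\rho+2)}$. By Lemma 6, near each point of a facet $\tilde\sigma$ is a constant multiple of the function $\sigma$ of that facet. So

$$\tilde\sigma v_{eee}+3\tilde\sigma_ev_{ee}=0$$

on a dense set, and hence everywhere. Thus $v$ and $\tilde\sigma$ satisfy (i). Property (ii) was shown above, and (iii) follows from the product structure. By Lemma 6, $\partial K$ is locally a convex quadric. By analytic continuation each component lies in a single one.

We now identify $K$. If a component of $\partial K$ is flat, it is a hyperplane. Then $K$ is a half-space or a slab, and both have the form $\{Q\le0\}$. Otherwise $\partial K$ is connected and $K$ is its convex hull. If $\partial K\subset\{Q=0\}$, then $\partial K$ is open and closed in that connected hypersurface, so $K=\{Q\le0\}$.

In the remaining case a fixed space of dimension $n-2$ is everywhere tangent to the closed hypersurface $\partial K$. So $K$ is affinely equivalent to $E\times\mathbb R^{n-2}$, with $\partial E$ elliptically curved. If $E$ is bounded, it is an elliptic oval.

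Suppose that $E$ is unbounded, and take a recession direction as the upward vertical. Since the curvature is positive, no tangent is vertical. So $\partial E$ is the graph of a function $v$ on an open interval, with $v\to\infty$ at any finite end point. Near such an end point $\beta$, the positive concave function $(v'')^{-2/3}$ would be at least a positive multiple of $|\beta-\xi|$. Then $v''=O(|\beta-\xi|^{-3/2})$, and two integrations show that $v$ is bounded near $\beta$. Hence the interval is $\mathbb R$. A positive concave function on $\mathbb R$ is constant, so $v$ is a quadratic and again $K=\{Q\le0\}$. ∎

For analytic constraints, a global conclusion is available even when $K$ has corners.

**COROLLARY 1.** *In Theorem 3, let $g$ be real analytic. Then $K$ is the intersection of those sets $K_i=\{g_i\ge0\}$ to which a facet belongs. Each of these is either a sublevel set of a convex quadratic or affinely equivalent to the product of a convex plane set and $\mathbb R^{n-2}$.*

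PROOF: By density, each point of $\partial K$ lies in some $F_i$ containing a facet. A segment from $\operatorname{int}K$ to a point outside $K$ crosses such an $F_i$, and $k_i>0$ beyond the crossing. This proves the first statement.

If the facet is flat, then $K_i$ is a half-space or a slab. Otherwise $\partial K_i$ is a connected analytic hypersurface. The equation $Q=0$, or the tangency of $D$, therefore extends from the facet to all of $\partial K_i$. The form of $K_i$ follows as in the proof of Theorem 4. ∎

We close with some special cases.

For $I_0=M$, Theorems 1 and 3(a) give a complete answer with no assumption on $\partial K$. A set with interior points is the feasible set of a problem with $m$ constraints and $C^2$ data for which (2MD) is universal if and only if it can be defined by $m$ convex quadratic inequalities.

The oval (12) is not of this kind, although it has a universal dual (2M-WD). So the Mond-Weir construction reaches feasible sets which Mangasarian's construction cannot reach under any description.

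For $n\ge3$, the only compact sets in Theorem 4 are the ellipsoids. In particular, the three-dimensional analogue of (12),

$$x_1^2+x_2^2+x_3^2+\varepsilon x_1^4\le1\qquad(\varepsilon>0),$$

has no universal dual. However this set is described by finitely many $C^2$ inequalities in $\mathbb R^3$, and whatever $f$, $B$ and partition are chosen, there is a $c$ for which a feasible value of (2GD$_c$) exceeds the minimum of (P$_c$).
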